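# Never Commit: Nearly Optimal Multi-Group Mean Estimation and Experimental Design without Stationarity

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that a budget of $T$ samples can be divided among $G$ groups almost as well as by an oracle that knows their variances, even if every reward distribution changes arbitrarily from round to round. Rewards are independent and obey a known tail bound. The targets are the time-averaged means, and the oracle samples from the time-averaged distributions.

For bounded rewards, our policy has regret $O(G\|\Sigma\|_2T^{-3/2}\log T+G^2T^{-2}\log^2T)$, where $\Sigma$ lists the standard deviations of the time-averaged distributions. For $G\le T^{1/20}$ this is minimax optimal among inverse-propensity policies, logarithm included. The same holds for subgaussian rewards with $\log^{3/2}T$ in place of $\log T$. Under a $k$th moment bound with $k>2$ and fixed $G$, the worst-case regret is $\tilde\Theta(T^{-(3k-4)/(2k-2)})$, a rate that is unavoidable even without drift.

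The method extends to every finite linear design problem whose criterion is a maximum of positive linear functionals of the covariance. This includes overlapping groups and A-, E- and G-optimality. For a fixed problem with subgaussian rewards, the regret is $\tilde O(T^{-4/3})$. It improves to $\tilde O(T^{-3/2})$ for nondegenerate criteria, given a lower bound on the variances.

Drift does rule out parallel sampling: any procedure with $B$ batches has worst-case excess mean squared error $\Omega(1/(BT))$.

## 1 INTRODUCTION

Adaptive sampling saves data by directing measurements to the noisiest parts of a population. Its applications, such as polling, clinical trials and online experiments, run for long enough that the population changes during the study. A group that looked nearly constant in the first week may be the noisiest in the last.

We consider multi-group mean estimation, introduced by Antos et al. [2010]. An agent pulls one of $G$ arms in each of $T$ rounds and wants the largest variance of its $G$ estimates to be small. An oracle that knows the standard deviations $\Sigma$ achieves $\|\Sigma\|_2^2/T$.

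Antos et al. [2010], Carpentier et al. [2011] and Aznag et al. [2025] come within $\tilde O(T^{-3/2})$ of this value, and Aznag et al. [2026] prove local lower bounds. Pandey and Kumar treat heavy tails, show that a dependence on the smallest variance is necessary, and give explore-refine-commit policies that need few batches. Fontaine et al. [2021] study the A-optimal regression analogue. All of these works assume that each arm is i.i.d., so that early samples predict the right allocation.

Without that assumption, the guarantees we know of concern costs that add up over rounds. Examples are online variance reduction [Borsos et al., 2018] and Neyman regret [Dai et al., 2023, Noarov et al., 2025]. The groups of Noarov et al. are subsequences of arriving units, each with its own additive regret, and they do not compete for samples. Even-Dar et al. [2009] handle non-additive costs such as the makespan, with full feedback and loads linear in the allocation. Our cost is non-additive, blows up as a sampling probability tends to zero, and is observed one arm at a time.

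Our contributions are as follows.

1. **Stationarity is not needed.** Algorithm 1 matches the oracle with leading constant one on an arbitrary sequence of distributions obeying a known tail bound (Theorem 1). No limit is placed on the amount of drift.
2. **The same holds for linear experimental design.** Algorithm 2 handles every criterion that is a maximum of positive linear functionals of the covariance (Theorem 2). It reduces the problem to two online linear optimizations. Its constants depend on the design problem.
3. **The rates for disjoint groups are optimal in the worst case.** For bounded and subgaussian rewards and $G\le T^{1/20}$, they are optimal up to constants among inverse-propensity policies (Theorem 3). For moment classes they are optimal up to logarithms among all procedures, whenever they are below the oracle's cost (Theorem 4(a)).
4. **Parallel sampling fails under drift.** A bounded number of batches cannot attain the oracle's leading constant. For fixed $G$ and bounded rewards, the optimal regret needs $\Omega(\sqrt T/\log T)$ batches (Theorem 4(b)).

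| Rewards | Stationary upper bound | Arbitrary drift (Cor. 1) | Lower bound (Thms. 3, 4) |
|---|---|---|---|
| Bounded | $T^{-3/2}\sqrt{\log T}$ (Aznag et al. [2025]) | $T^{-3/2}\log T$ | $T^{-3/2}\log T$ |
| Subgaussian | $T^{-3/2}\sqrt{\log T\,\log\sigma_{\min}^{-1}}$ (Pandey and Kumar) | $T^{-3/2}\log^{3/2}T$ | $T^{-3/2}\log^{3/2}T$ |
| Fourth moment | $\tilde O(\sigma_{\min}^{-1}T^{-3/2})$ (Pandey and Kumar) | $\tilde O(T^{-4/3})$ | $T^{-4/3}$ |

Table 1: Regret for fixed $G$. The stationary bounds concern the cost $\max_i\sigma_i^2/n_i$, where $n_i$ counts pulls, at a fixed instance and large $T$. Ours concern the cost defined in Section 2 and are worst-case over $\sigma_{\min}$.

Section 2 describes the model and Section 3 the variance estimators. Sections 4 and 5 state the upper and lower bounds, and Section 6 derives Theorem 1. The appendices contain all remaining proofs.

## 2 PROBLEM SETUP AND PRELIMINARIES

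**Notation.** Throughout, $T\ge G\ge2$ and $\ell=2\log T$. We write $\mathbb E_t$ for expectation given the history before round $t$. The constants $c,C>0$ are universal, except in Section 4.2 and Appendix B.

**Problem Setup.** An instance is an unknown array of distributions $(\mathcal D_{i,t})_{i\in[G],t\in[T]}$, fixed in advance, with means $\mu_{i,t}$ and variances $\sigma_{i,t}^2$. Point masses are allowed. Pulling arm $a_t$ in round $t$ returns a fresh sample $r_t\sim\mathcal D_{a_t,t}$. The *pooled* distribution $\frac1T\sum_t\mathcal D_{i,t}$ has mean and variance
$$\mu_i=\frac1T\sum_t\mu_{i,t},\qquad \sigma_i^2=\frac1T\sum_t\big(\sigma_{i,t}^2+(\mu_{i,t}-\mu_i)^2\big).$$
Let $\Sigma=(\sigma_1,\dots,\sigma_G)$. An instance is *stationary* if $\mathcal D_{i,t}$ does not depend on $t$.

Sample means are biased when both the rewards and the sampling rates drift. We therefore use the augmented inverse-propensity estimator [Robins et al., 1994]. A *policy* chooses, from the history, a positive probability vector $p_t$ and guesses $m_{i,t}$. It draws $a_t\sim p_t$, and at the end reports
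$$\hat\mu_i=\frac1T\sum_t(m_{i,t}+\xi_{i,t}),\qquad \xi_{i,t}=\mathbb 1\{a_t=i\}\frac{r_t-m_{i,t}}{p_{i,t}}.$$

**Objective.** The error $\hat\mu_i-\mu_i$ is a sum of martingale differences. Let $v_T(i)$ be the sum of their conditional variances, so that $\mathbb E(\hat\mu_i-\mu_i)^2=\mathbb E\,v_T(i)$. Put $s_{i,t}=\sigma_{i,t}^2+(\mu_{i,t}-m_{i,t})^2$. The conditional variance of $\xi_{i,t}$ is $s_{i,t}/p_{i,t}-(\mu_{i,t}-m_{i,t})^2$, so
$$\sum_t\frac{\sigma_{i,t}^2}{p_{i,t}}\le T^2v_T(i)\le\sum_t\frac{s_{i,t}}{p_{i,t}}.\tag{1}$$

On a stationary instance with $m_{i,t}=\mu_i$ and $p_{i,t}=n_i/T$, the quantity $v_T(i)$ is the usual $\sigma_i^2/n_i$. Our benchmark is the oracle for the pooled distributions:
$$R^*=\inf_{n_i>0,\ \sum_in_i=T}\ \max_i\frac{\sigma_i^2}{n_i}=\frac{\|\Sigma\|_2^2}{T},\qquad \mathrm{Reg}=\|v_T\|_\infty-R^*.$$
A bound on $\mathbb E[\mathrm{Reg}]$ also bounds the *excess risk* $\max_i\mathbb E(\hat\mu_i-\mu_i)^2-R^*$.

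**Distributional Assumptions.** Since the means move, we measure tails from the origin.

**Definition 1.** Let $b\ge2$ and $0\le\tau\le4$. An instance has *$(b,\tau)$-tails* if every $X\sim\mathcal D_{i,t}$ satisfies $\mathbb EX^2\le1$ and $\mathbb E[((X-m)^2-b^2)_+]\le\tau$ for all $|m|\le1$.

This covers three standard classes.

- *Bounded* rewards, $|X|\le1$, have $(2,0)$-tails.
- *Subgaussian* rewards, $\mathbb Ee^{X^2/2}\le e^{1/2}$, have $(2\sqrt\ell,\,4T^{-2})$-tails. To see this, use $y_+\le4e^{y/4-1}$ and $(X-m)^2\le2X^2+2$.
- Rewards with *bounded $k$th moment*, $\mathbb E|X|^k\le1$ for some $k>2$, have $(b,\,2^kb^{2-k})$-tails for every $b\ge2$.

**Mirror ascent.** Both algorithms use the log-barrier and its matrix form [Foster et al., 2016, Kotłowski and Neu, 2019]. Vectors are treated as diagonal matrices. Let
$$D(P,P')=\operatorname{tr}(P'^{-1}P-I)-\log\det(P'^{-1}P).$$
A *step* from $P_t$ with gain $g_t$ into a set $\mathcal K$ returns the maximizer of $\eta\langle P,g_t\rangle-D(P,P_t)$ over $P\in\mathcal K$.

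**Lemma 1.** *Let $P_1\succ0$, and let $P_{t+1}$ be the step from $P_t$ with gain $g_t$ into a compact convex set $\mathcal K_{t+1}$ of positive semidefinite matrices. Suppose that $\eta P_t^{1/2}g_tP_t^{1/2}\preceq I/2$ for all $t$. Then every $P^*\succ0$ lying in all these sets satisfies*
$$\sum_t\langle P^*-P_t,g_t\rangle\le\frac{D(P^*,P_1)}{\eta}+\eta\sum_t\operatorname{tr}\big((P_tg_t)^2\big).$$

## 3 VARIANCE ESTIMATORS

Past samples say nothing about the next variance, so we estimate only accumulated variances. The guesses follow online gradient descent [Hazan et al., 2007]. Set $m_{i,1}=0$, and let $m_{i,t+1}$ be $m_{i,t}+\xi_{i,t}/t$ clipped to $[-1,1]$. Define
$$\hat s_{i,t}=\mathbb 1\{a_t=i\}\,\frac{\min\{(r_t-m_{i,t})^2,b^2\}+\tau}{p_{i,t}},\qquad \hat V_i=\sum_t\hat s_{i,t}.$$
Definition 1 gives
$$0\le\hat s_{i,t}\le 2b^2/p_{i,t},\qquad s_{i,t}\le\mathbb E_t\hat s_{i,t}\le s_{i,t}+\tau,\qquad s_{i,t}\le4.\tag{2}$$

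**Lemma 2.** *With $p_{\min}=\min_{i,t}p_{i,t}$, every arm satisfies*
$$\mathbb E\hat V_i\le T(\sigma_i^2+\tau)+4(1+\log T)\,\mathbb E[1/p_{\min}].$$

## 4 ALGORITHMS

### 4.1 DISJOINT GROUPS

The algorithm rests on the identity
$$\sum_ip_{i,t}\cdot\frac{s_{i,t}}{p_{i,t}}=\sum_is_{i,t}.$$
Regard the variance increment $s_{i,t}/p_{i,t}$ as the *gain* of arm $i$. The total gain of the best arm bounds our cost, by (1). The total gain of the learner is $\sum_{i,t}s_{i,t}$ whatever it plays, and this is essentially the oracle's cost. So it suffices to have low regret while *maximizing* these gains.

> **Algorithm 1: NeverCommit**
>
> **Input:** $G,T,b,\tau$. Set $\gamma=1/(8G)$.
>
> 1. Start an epoch. Set $\beta=32b^2\ell/\gamma$ and $\eta=1/(4\beta)$. Reset $p$ to uniform and every $\rho_i$ to $0$. The guesses are not reset.
> 2. In round $t$, draw $a_t\sim p_t$, compute $\hat s_t$, and update the guesses.
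> 3. For each arm, set $\rho_{i,t}=\max\{\rho_{i,t-1},1/p_{i,t}\}$ and
> $$g_{i,t}=\Big(1+\frac{\gamma}{p_{i,t}}\Big)\frac{\hat s_{i,t}}{p_{i,t}}+\beta(\rho_{i,t}-\rho_{i,t-1}).$$
> 4. Let $p_{t+1}$ be the step from $p_t$ with gain $g_t$ into $\{p:\sum_ip_i=1,\ p_i\ge\gamma\}$.
> 5. If the sum of all $\hat s_{i,t}$ in this epoch has reached $(b\ell/\gamma)^2$, halve $\gamma$ and go to line 1. Otherwise go to line 2.

The running maximum of $1/p_{i,t}$ plays the role it has in the high-probability bandit analysis of Lee et al. [2020].

**Theorem 1.** *On every instance with $(b,\tau)$-tails, Algorithm 1 satisfies*
$$\sqrt{\mathbb E\|v_T\|_\infty}\le\sqrt{\frac{\|\Sigma\|_2^2+G\tau}{T}}+\frac{C\,Gb\log T}{T}.$$

For $1\le S\le G$, define
$$\Delta_k=\frac GT\Big(\frac ST\Big)^{\frac{k-2}{2k-2}},\qquad \Delta_\infty=\frac{G\sqrt S}{T^{3/2}}.$$

**Corollary 1.** *For bounded rewards,*
$$\mathbb E[\mathrm{Reg}]\le C\Big(\frac{G\|\Sigma\|_2\log T}{T^{3/2}}+\frac{G^2\log^2T}{T^2}\Big).$$
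*For subgaussian rewards the same holds with $\log T$ replaced by $\log^{3/2}T$. For bounded $k$th moments, if $\|\Sigma\|_2^2\le2S$ for a known $S$ and $\Delta_k\le S/T$, then $\mathbb E[\mathrm{Reg}]\le C\Delta_k\log^2T$.*

*Proof.* Square Theorem 1. In the last case take $b=2(T/S)^{1/(2k-2)}$, so that $G\tau/T=4\Delta_k$ and $Gb/T=2\Delta_k\sqrt{T/S}$. ∎

### 4.2 OVERLAPPING GROUPS AND LINEAR DESIGNS

Let the arms have known nonzero features $x_1,\dots,x_G$ spanning $\mathbb R^d$. Suppose that $\mu_{i,t}=\langle x_i,\theta_t\rangle$ for an arbitrary sequence $\theta_t$. The target is $\theta=\frac1T\sum_t\theta_t$. We judge a covariance matrix $M$ by
$$\Phi(M)=\max_{\Lambda\in\mathcal L}\operatorname{tr}(\Lambda M),$$
where $\mathcal L\ne\{0\}$ is any compact convex set of positive semidefinite matrices.

The trace, the largest eigenvalue and $\max_ix_i^\top Mx_i$ give A-, E- and G-optimality. For overlapping groups, the arms are cells of the population, $x_i=e_i$, and $\Phi(M)=\max_gz_g^\top Mz_g$, where $z_g$ lists the weights of the cells in group $g$.

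Call the problem *nondegenerate* if $\mathcal L$ contains a positive definite matrix, or if $x_i=e_i$ and $\Phi(e_ie_i^\top)>0$ for all $i$. All the examples above are nondegenerate, provided each cell belongs to some group.

Put $A(w)=\sum_iw_ix_ix_i^\top$ and
$$\mathcal W=\{w>0:\Phi(A(w)^{-1})\le1\},\qquad F(V)=\inf_{w\in\mathcal W}\langle w,V\rangle.$$
The set $\mathcal W$ is convex and closed under increasing coordinates. Fix $w_0\ge1$ with $w_0\mathbf 1\in\mathcal W$.

The oracle draws $n_i$ samples from each pooled distribution and uses weighted least squares, whose covariance is $A((n_i/\sigma_i^2)_i)^{-1}$. By homogeneity, its best value subject to $\sum_in_i=T$ is
$$R^*_\Phi=F(\sigma^2)/T,\qquad \sigma^2=(\sigma_i^2)_i.$$
We use this formula also when some $\sigma_i$ vanish.

The function $F$ is concave. Even-Dar et al. [2009] identified concavity of the benchmark as the condition that makes a convex global cost learnable in their setting. Algorithm 2 exploits it with two learners: one tracks the active functional $\Lambda$, and the other tracks the regression weights $w$.

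> **Algorithm 2: NeverCommit for linear designs**
>
> **Input:** $\gamma\le1/(8G)$, and predictable caps $\bar w=\bar w_{i,1}\ge\bar w_{i,2}\ge\dots\ge w_0$.
>
> Set $\eta=\gamma/(8b^2\bar w)$, $w_1=\bar w\mathbf 1$ and $\Lambda_1=\arg\max_{\Lambda\in\mathcal L}\log\det\Lambda$. In round $t$:
>
> 1. Set $u_{i,t}=w_{i,t}A(w_t)^{-1}x_i$ and $q_{i,t}=u_{i,t}^\top\Lambda_tu_{i,t}/w_{i,t}$.
> 2. Draw $a_t$ from $p_{i,t}=\gamma+(1-G\gamma)q_{i,t}/\sum_jq_{j,t}$. Compute $\hat s_t$ and update the guesses.
> 3. Let $\Lambda_{t+1}$ be the step from $\Lambda_t$ into $\mathcal L$ with gain $g_t=\sum_iu_{i,t}u_{i,t}^\top\hat s_{i,t}/p_{i,t}$.
> 4. Let $w_{t+1}$ be the step from $w_t$ into $\{w\in\mathcal W:1/T\le w_i\le\bar w_{i,t+1}\}$ with gain $-\hat s_t$.
>
> **Output:** $\hat\theta=\frac1T\sum_{t,i}u_{i,t}(m_{i,t}+\xi_{i,t})$.

Inverses and determinants of elements of $\mathcal L$ are taken on the sum of their ranges. The formula for $q_{i,t}$ is that of the multiplicative algorithms of classical design [Silvey et al., 1978]. In the next theorem, $C$ depends only on $x_1,\dots,x_G$ and $\mathcal L$.

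**Theorem 2.** *With the inputs specified in Appendix B, $\hat\theta$ is unbiased and the following hold on instances with $(b,\tau)$-tails.*

*(a) For every design problem and $T\ge Cb^2$,*
$$\Phi(\operatorname{Cov}\hat\theta)\le R^*_\Phi+C\Big(\frac{b^{2/3}\log T}{T^{4/3}}+\frac{\sqrt\tau}{T}\Big).$$

*(b) Suppose the problem is nondegenerate, all pooled $\sigma_i$ are at least a known $\sigma_0>0$, and $T/\log T\ge Cb^2/\sigma_0^4$. Then*
$$\Phi(\operatorname{Cov}\hat\theta)\le R^*_\Phi+\frac{C}{\sigma_0^2}\Big(\frac{b\sqrt{\log T}}{T^{3/2}}+\frac{\tau}{T}\Big).$$

The exponent $4/3$ agrees with the lower bound that Carpentier and Munos [2012] prove for the pseudo-regret of stationary stratified sampling.

## 5 LOWER BOUNDS

Fix an integer $1\le S\le G/2$. Both theorems in this section concern instances with $\|\Sigma\|_2^2\le2S$.

Pandey and Kumar use three-point distributions to show that a small variance is costly to learn. A drifting arm can pass through $\Theta(\log T)$ scales of variance. We show that a policy must pay at every scale.

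**Theorem 3.** *Let $G\le T^{1/20}$ and $T\ge C$. Every policy has a bounded instance on which*
$$\mathbb E[\mathrm{Reg}]\ge c\,G\sqrt S\;T^{-3/2}\log T,$$
*and a subgaussian instance on which the same holds with $\log^{3/2}T$.*

These bounds match Corollary 1 in $G$, $S$ and $T$.

The next result applies to *procedures*, meaning arbitrary sampling rules paired with arbitrary estimators. A procedure has $B$ *batches* if it splits time into at most $B$ intervals and fixes the length and the pulls of each interval at its start. It may use earlier rewards and randomness to do so.

**Theorem 4.** *Let $T\ge CS$.*

*(a) For $2<k\le\infty$, every procedure has worst-case excess risk at least $c\min\{S/T,\Delta_k\}$ over stationary instances with bounded $k$th moment. Here $k=\infty$ means bounded rewards.*

*(b) Every procedure with $B$ batches has worst-case excess risk at least $c\min\{S,G/B\}/T$ over bounded instances.*

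For $k=4$ and $G=2$, the rate in (a) is the one obtained by optimizing Theorem 11 of Pandey and Kumar over $\sigma$. Their bound concerns the cost $\max_i\sigma_i^2/n_i$, while ours holds for every estimator.

## 6 PROOF OF THE UPPER BOUND FOR DISJOINT GROUPS

The estimated gains can be as large as $1/p^2$. With the log-barrier, however, the second-order term of Lemma 1 is about $\sum\hat s_{i,t}^2\le2b^2\sum\hat s_{i,t}/p_{i,t}$. This is a multiple of the quantity being bounded, so it can be absorbed.

**Lemma 3.** *On every sample path, an epoch $e$ with parameter $\gamma$ satisfies*
$$\max_i\sum_{t\in e}g_{i,t}\le\sum_{t\in e}\sum_i\hat s_{i,t}+CGb^2\ell^2/\gamma.$$
*Moreover, $1/\gamma\le8T$.*

The corrections in $g_{i,t}$ make its sum an observable upper confidence bound on the true variance.

**Lemma 4.** *With probability at least $1-CG\ell^2/T^2$, every arm satisfies $\sum_ts_{i,t}/p_{i,t}\le\sum_tg_{i,t}$.*

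*Proof of Theorem 1.* Let $\gamma_*$ be the parameter of the last epoch. Either this epoch is the first or its predecessor reached its threshold. Hence
$$1/p_{\min}\le1/\gamma_*\le8G+2\|\hat V\|_1^{1/2}/(b\ell).\tag{3}$$
The values $1/\gamma$ grow geometrically, so summing Lemma 3 over the epochs gives
$$\max_i\sum_tg_{i,t}\le\|\hat V\|_1+CGb^2\ell^2/\gamma_*\le\big(\|\hat V\|_1^{1/2}+CGb\ell\big)^2.$$

Let $x^2=\mathbb E\|\hat V\|_1$. We always have $\sum_ts_{i,t}/p_{i,t}\le32T^2$, so the failure event of Lemma 4 contributes at most $CG\ell^2$ in expectation. By (1) and Jensen's inequality,
$$T^2\,\mathbb E\|v_T\|_\infty\le(x+CGb\ell)^2.$$

Finally, Lemma 2 and (3) give $x^2\le T(\|\Sigma\|_2^2+G\tau)+CG^2\ell+CGx$. Therefore $x\le\sqrt{T(\|\Sigma\|_2^2+G\tau)}+CG\sqrt\ell$. ∎

## 7 CONCLUSION

For disjoint groups, arbitrary drift costs only logarithmic factors in worst-case regret, but it forces frequent adaptation. The oracle's leading constant remains attainable for overlapping groups and linear designs.

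Three questions remain open:

- Do $\tilde O(\sqrt T)$ batches suffice for the optimal regret?
- What is the right dependence on the dimension in Theorem 2?
- Our heavy-tailed rates are worst-case over the variances. Which of the faster bounds of Pandey and Kumar, for fixed $\sigma_{\min}$ or for hypercontractive rewards, survive drift?

## References

A. Antos, V. Grover, and C. Szepesvári. Active learning in heteroscedastic noise. *Theoretical Computer Science*, 2010.

A. Aznag, R. Cummings, and A. N. Elmachtoub. An active learning framework for multi-group mean estimation. arXiv:2505.14882, 2025.

A. Aznag, R. Cummings, and A. N. Elmachtoub. A complexity measure for active learning in multi-group mean estimation. arXiv:2606.14690, 2026.

Z. Borsos, A. Krause, and K. Y. Levy. Online variance reduction for stochastic optimization. *COLT*, 2018.

A. Carpentier, A. Lazaric, M. Ghavamzadeh, R. Munos, and P. Auer. Upper-confidence-bound algorithms for active learning in multi-armed bandits. *ALT*, 2011.

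A. Carpentier and R. Munos. Minimax number of strata for online stratified sampling given noisy samples. *ALT*, 2012.

J. Dai, P. Gradu, and C. Harshaw. Clip-OGD: An experimental design for adaptive Neyman allocation in sequential experiments. *NeurIPS*, 2023.

E. Even-Dar, R. Kleinberg, S. Mannor, and Y. Mansour. Online learning for global cost functions. *COLT*, 2009.

X. Fontaine, P. Perrault, M. Valko, and V. Perchet. Online A-optimal design and active linear regression. *ICML*, 2021.

D. J. Foster, Z. Li, T. Lykouris, K. Sridharan, and É. Tardos. Learning in games: Robustness of fast convergence. *NeurIPS*, 2016.

R. D. Gill and B. Y. Levit. Applications of the van Trees inequality: A Bayesian Cramér–Rao bound. *Bernoulli*, 1995.

W. Kotłowski and G. Neu. Bandit principal component analysis. *COLT*, 2019.

C.-W. Lee, H. Luo, C.-Y. Wei, and M. Zhang. Bias no more: High-probability data-dependent regret bounds for adversarial bandits and MDPs. *NeurIPS*, 2020.

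G. Noarov, R. Fogliato, M. Bertran, and A. Roth. Stronger Neyman regret guarantees for adaptive experimental design. arXiv:2502.17427, 2025.

S. Pandey and S. Kumar. Explore, refine, then commit: Nearly optimal multi-group mean estimation with active learning.

J. M. Robins, A. Rotnitzky, and L. P. Zhao. Estimation of regression coefficients when some regressors are not always observed. *JASA*, 1994.

S. D. Silvey, D. M. Titterington, and B. Torsney. An algorithm for optimal designs on a finite design space. *Communications in Statistics*, 1978.

G. W. Stewart. On scaled projections and pseudoinverses. *Linear Algebra and its Applications*, 1989.

## A MIRROR ASCENT AND VARIANCE ESTIMATION

*Proof of Lemma 1.* First-order optimality of $P_{t+1}$ gives
$$\eta\langle P^*-P_{t+1},g_t\rangle\le D(P^*,P_t)-D(P^*,P_{t+1})-D(P_{t+1},P_t).$$
Let $\lambda_j\le1/2$ be the eigenvalues of $\eta P_t^{1/2}g_tP_t^{1/2}$. Maximizing over all $P\succ0$ yields
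$$\eta\langle P-P_t,g_t\rangle-D(P,P_t)\le\sum_j\big(-\lambda_j-\log(1-\lambda_j)\big)\le\sum_j\lambda_j^2.$$
Apply this at $P=P_{t+1}$, add the two inequalities, and sum over $t$. ∎

*Proof of Lemma 2.* Drop the arm index and let $d_t=\mathbb E(m_t-\mu)^2$. Clipping does not increase the distance to $\mu\in[-1,1]$. Also $\mathbb E_t\xi_t=\mu_t-m_t$ and $\mathbb E_t\xi_t^2\le4/p_t$. Expand the square and use
$$2(m_t-\mu)(m_t-\mu_t)=(m_t-\mu)^2+(m_t-\mu_t)^2-(\mu-\mu_t)^2.$$
This gives
$$td_{t+1}\le(t-1)d_t-\mathbb E(m_t-\mu_t)^2+(\mu-\mu_t)^2+\tfrac4t\,\mathbb E[1/p_t].$$
Summing over $t$ and adding $\sum_t\sigma_t^2$ yields $\sum_t\mathbb Es_t\le T\sigma^2+4(1+\log T)\mathbb E[1/p_{\min}]$. Now apply (2). ∎

*Proof of Lemma 3.* Let $V$ be the sum of all $\hat s_{i,t}$ in the epoch. A round adds at most $2b^2/\gamma$ to $V$, so $V\le3(b\ell/\gamma)^2$. For the same reason, a completed epoch lasts at least $\ell^2/(2\gamma)$ rounds. Hence every epoch has $1/\gamma\le\max\{8G,4T\}\le8T$.

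Put $J=1+\log(1/(G\gamma))\le C\ell$ and $\delta_{i,t}=p_{i,t}(\rho_{i,t}-\rho_{i,t-1})\in[0,1]$. In the first round of the epoch, $\delta_{i,t}=1$ and $\rho_{i,t}=G$. Afterwards $\delta_{i,t}=1-\rho_{i,t-1}/\rho_{i,t}\le\log(\rho_{i,t}/\rho_{i,t-1})$. Thus $\sum_t\delta_{i,t}\le J$.

We have
$$p_{i,t}g_{i,t}=(1+\gamma/p_{i,t})\hat s_{i,t}+\beta\delta_{i,t}\le2\hat s_{i,t}+\beta\delta_{i,t}\le2\beta,$$
so Lemma 1 applies. Let $H=\max_i\sum_tg_{i,t}$, which bounds each $\sum_t\hat s_{i,t}/p_{i,t}$. By (2),
$$\sum_t\langle p_t,g_t\rangle\le V+G\gamma H+\beta GJ,$$
$$\eta\sum_{t,i}(p_{i,t}g_{i,t})^2\le\eta\,(16b^2GH+2\beta^2GJ)\le G\gamma H+\beta GJ.$$

Take $p^*=(1-G\gamma)e_i+\gamma\mathbf 1$ for the arm $i$ attaining $H$. Its divergence from the uniform vector is at most $GJ$. Lemma 1 gives
$$(1-3G\gamma)H\le V+6\beta GJ.$$
Since $3G\gamma\le1/2$, it follows that $H\le V+6G\gamma V+12\beta GJ\le V+CGb^2\ell^2/\gamma$. ∎

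*Proof of Lemma 4.* Let $Y_t\in[0,Y_{\max}]$ be adapted and let $0<\epsilon\le1$. By convexity and $1-e^{-\epsilon}\ge\epsilon/(1+\epsilon)$,
$$\mathbb E_te^{-\epsilon Y_t/Y_{\max}}\le\exp\Big(-\frac{\epsilon\,\mathbb E_tY_t}{(1+\epsilon)Y_{\max}}\Big).$$
Apply Markov's inequality to the resulting supermartingale. With probability at least $1-e^{-\ell}=1-T^{-2}$,
$$\sum_t\mathbb E_tY_t\le(1+\epsilon)\sum_tY_t+2Y_{\max}\ell/\epsilon.\tag{4}$$

Fix an arm $i$, an epoch, and $j\ge0$ with $2^j\gamma\le1$. Let $Y_t=\hat s_{i,t}/p_{i,t}$ in the rounds of this epoch with $2^j\le1/p_{i,t}<2^{j+1}$, and let $Y_t=0$ otherwise. This selection of rounds is predictable.

Apply (4) with $Y_{\max}=8b^24^j$ and $\epsilon=2^j\gamma$. In the selected rounds $\epsilon\le\gamma/p_{i,t}$, and the last term of (4) equals $2^j\beta/2$. Over the values of $j$ that occur, these terms sum to at most $\beta$ times the epoch's final $\rho_i$. That is exactly the epoch's total of $\beta(\rho_{i,t}-\rho_{i,t-1})$.

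There are at most $CG\ell^2$ choices of arm, epoch and $j$. A union bound and (2) finish the proof. ∎

## B ALGORITHMS FOR LINEAR DESIGNS

In this section $C$ may depend on the features and on $\mathcal L$. Let $\mathcal W_T=\{w\in\mathcal W:w_i\ge1/T\ \forall i\}$, a closed convex set. Raising coordinates to $1/T$ shows that, for $U\ge0$,
$$\inf_{w\in\mathcal W_T}\langle w,U\rangle\le F(U)+\|U\|_1/T.\tag{5}$$

### B.1 A PATHWISE INEQUALITY

The vectors $u_i(w)=w_iA(w)^{-1}x_i$ satisfy
$$\sum_iu_ix_i^\top=I,\qquad \sum_iu_iu_i^\top/w_i=A(w)^{-1}.$$
By the first identity, the round-$t$ term of $T\hat\theta$ has conditional mean $\theta_t$, so $\hat\theta$ is unbiased. The conditional covariance of that term is at most $\sum_iu_{i,t}u_{i,t}^\top s_{i,t}/p_{i,t}\preceq\mathbb E_tg_t$. With $\hat M=\sum_tg_t$, monotonicity and convexity of $\Phi$ give
$$T^2\Phi(\operatorname{Cov}\hat\theta)\le\mathbb E\,\Phi(\hat M).\tag{6}$$

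By the second identity, $\sum_iq_{i,t}=\operatorname{tr}(\Lambda_tA(w_t)^{-1})\le1$. Hence $p_{i,t}\ge(1-G\gamma)q_{i,t}$. Let $y_t=\langle w_t,\hat s_t\rangle$, which is at most $1/(4\eta)$. Then
$$\operatorname{tr}(\Lambda_tg_t)=\sum_i\frac{q_{i,t}}{p_{i,t}}w_{i,t}\hat s_{i,t}\le\frac{y_t}{1-G\gamma}\le2y_t.$$
So the gain of the $\Lambda$-learner is at most about the loss of the $w$-learner, and Lemma 1 applies to both. Put $Q=\sum_ty_t^2$.

For the $\Lambda$-learner, use the comparator $(1-1/T)\Lambda^*+\Lambda_1/T$, where $\Lambda^*$ attains $\Phi(\hat M)$. First-order optimality of $\Lambda_1$ makes the trace term of $D$ nonpositive, so the divergence is at most $d\log T$. Since $g_t$ has rank at most one,
$$(1-1/T)\Phi(\hat M)\le\frac{\sum_ty_t}{1-G\gamma}+\frac{d\log T}{\eta}+4\eta Q.$$

For the $w$-learner, every $w^*\in\mathcal W_T$ below the final caps satisfies
$$\sum_ty_t\le\langle w^*,\hat V\rangle+G\log(\bar wT)/\eta+\eta Q.$$
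Combining the two bounds, on every sample path,
$$(1-G\gamma-1/T)\,\Phi(\hat M)\le\langle w^*,\hat V\rangle+\frac{2G\log(\bar wT)}{\eta}+5\eta Q.\tag{7}$$

### B.2 PROOF OF THEOREM 2(b)

Take $\gamma=b\sqrt{\log T/T}$ and constant caps $\bar w=Gw_0/\sigma_0^2$. Let $w^*$ minimize $\langle w,\sigma^2\rangle$ on $\mathcal W_T$. Its value is at most $Gw_0$, so $w_i^*\le\bar w$ for all $i$.

We claim that $Q\le Cb^2\bar w^2\Phi(\hat M)$. Since $A(w_t)\preceq C\bar wI$, we have $w_{i,t}\le C\bar w\|u_{i,t}\|_2$. By (2),
$$y_t^2\le2b^2\sum_iw_{i,t}^2\hat s_{i,t}/p_{i,t}\le Cb^2\bar w^2\operatorname{tr}g_t.$$
Nondegeneracy gives $\operatorname{tr}\hat M\le C\Phi(\hat M)$; when $x_i=e_i$, this uses that $\hat M$ is diagonal. The claim follows.

Thus $5\eta Q\le C\bar w\gamma\,\Phi(\hat M)$. The hypothesis on $T$ makes $\bar w\gamma$ small enough to absorb this term in (7), and it also gives $\bar w\le T$. We obtain
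$$\Phi(\hat M)\le(1+C\bar w\gamma)\big(\langle w^*,\hat V\rangle+C\bar wb^2\log T/\gamma\big).$$
Lemma 2 and (5) now give $\mathbb E\,\Phi(\hat M)\le TF(\sigma^2)+C\bar w(b\sqrt{T\log T}+T\tau)$. Conclude with (6). ∎

### B.3 PROOF OF THEOREM 2(a)

Stewart [1989] proved that, for fixed features of full rank, the weighted least-squares coefficients $u_i(w)$ are bounded uniformly over $w>0$. Hence $\kappa^2=\sup_{w,i}\Phi(u_iu_i^\top)$ is finite.

Given $w\in\mathcal W$ and a vector $\delta\ge0$, define $w'$ by $1/w_i'=1/w_i+\delta_i$. By the Gauss–Markov theorem, with $u_i=u_i(w)$,
$$A(w')^{-1}\preceq\sum_iu_iu_i^\top/w_i'=A(w)^{-1}+\sum_i\delta_iu_iu_i^\top.$$
Therefore
$$(1+\kappa^2\|\delta\|_1)\,w'\in\mathcal W.\tag{8}$$
Taking all $\delta_i=\sqrt y$ and using $w_i'\le\min\{w_i,y^{-1/2}\}$ gives, for $y>0$,
$$F(\sigma^2+y\mathbf 1)\le F(\sigma^2)+C(\sqrt y+y).\tag{9}$$

**Inputs.** Take $\gamma=(b^2/T)^{1/3}$ and $\zeta=2b^2/\gamma$, so that $\hat s_{i,t}\le\zeta\le T$. Let
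$$U_{i,t}=\zeta+\min\Big\{\sum_{t'<t}\hat s_{i,t'},\,8T\Big\},\qquad \bar w_{i,t}=C_1\sqrt{T/U_{i,t}},$$
where $C_1=3w_0+3\kappa\sqrt{Gw_0}$. These caps are at least $w_0$, and $1/\eta=4C_1\sqrt{T\zeta}$.

**Comparator.** Let $U=U_{\cdot,T+1}$, and let $w^*$ minimize $\langle w,U\rangle$ on $\mathcal W_T$. If $w_i^*>1/T$, apply (8) with $\delta$ a small multiple of $e_i$ and differentiate at zero. Optimality gives
$$(w_i^*)^2U_i\le\kappa^2\langle w^*,U\rangle\le9\kappa^2Gw_0T.$$
So $w^*$ lies below the final caps. In particular, $w_i^*\le C_1$ whenever $\hat V_i>8T$. By (5),
$$\langle w^*,\hat V\rangle\le F(\hat V+\zeta\mathbf 1)+9G+C_1\sum_i(\hat V_i-8T)_+.$$

By (2), $\mathbb E_t\hat s_{i,t}\le8$ and $\mathbb E_t\hat s_{i,t}^2\le8\zeta$. Hence $\mathbb E(\hat V_i-8T)_+\le\sqrt{8T\zeta}$. Concavity of $F$, Lemma 2, and (9) with $y=\tau+C\zeta\log T/T$ then give
$$\mathbb E\langle w^*,\hat V\rangle\le TF(\sigma^2)+C\big(T\sqrt\tau+\sqrt{T\zeta}\log T\big).$$

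**Second-order term.** The caps give $Q\le C_1^2T\zeta\sum_{i,t}\hat s_{i,t}/U_{i,t}$. Until the truncation at $8T$ takes effect, use $\hat s_{i,t}/U_{i,t}\le2\log(1+\hat s_{i,t}/U_{i,t})$, which telescopes to at most $2\log(10T)$. Later rounds contribute at most $\hat V_i/(8T)$. So $\mathbb EQ\le CT\zeta\log T$.

Substitute these bounds in (7). Since $\sqrt{T\zeta}$ and $\gamma T$ are both of order $b^{2/3}T^{2/3}$, the result follows from (6). ∎

## C LOWER BOUNDS

Call the first $S$ arms *loud* and the others *quiet*. There are at least $G/2$ quiet arms.

### C.1 PROOF OF THEOREM 3

**Instances.** Let $h=1$ in the bounded case and $h=\frac12\sqrt{\log T}$ in the subgaussian case. Use $K=\lfloor\frac1{20}\log_2T\rfloor$ phases of $n=\lfloor T/K\rfloor$ rounds. For $0\le j\le K$, put $\alpha_j=2^{-j}T^{-0.3}\ge T^{-0.35}$.

An instance of our family is active for its first $j\le K$ phases, after which all rewards are zero. While it is active, loud arms are uniform on $\{\pm1\}$. A quiet arm of variance $\alpha$ takes each of the values $\pm h$ with probability $\alpha/(2h^2)$ and is zero otherwise. Its variance is constant within a phase, nonincreasing, and at most $\alpha_0$.

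These instances lie in the required class. Indeed $G\alpha_0\le1/2$, and in the subgaussian case a quiet arm has $\mathbb Ee^{X^2/2}\le1+T^{-0.3}T^{1/8}$.

Suppose that $T^2\mathbb E[\mathrm{Reg}]\le R$ on the whole family, where $0<R\le Gh\sqrt{ST}\log T\le T^{0.58}$. We show that $R\ge cGh\sqrt{ST}\log T$.

**Step 1: an identity.** Let $V_t=\sum_i\sigma_{i,t}^2$ and
$$z_i(l)=\sum_{t\le ln}\big(\sigma_{i,t}^2/p_{i,t}-V_t\big).$$
On an instance with $j$ active phases, put $Z=\max_iz_i(j)$. By (1), $\mathbb EZ\le R$. In each round,
$$\sum_i\sigma_{i,t}^2\Big(\frac{\sigma_{i,t}^2}{p_{i,t}}-V_t\Big)=\sum_i\frac{(\sigma_{i,t}^2-V_tp_{i,t})^2}{p_{i,t}}.$$

Let $\Gamma\ge0$ be the sum of the right side over all rounds. Let $\omega_{i,l}\ge0$ be the drop in the variance of arm $i$ at the end of phase $l$, counting the final drop to zero. Summation by parts gives
$$\sum_{i\text{ loud}}z_i(j)+\sum_{i\text{ quiet}}\sum_{l\le j}\omega_{i,l}\,z_i(l)=\Gamma,\qquad \sum_{i\text{ quiet}}\sum_{l\le j}\omega_{i,l}\le\frac12.\tag{10}$$

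**Step 2: positive parts.** Regret can be negative under drift, so we bound $R_+=\sup\mathbb EZ_+$ over the family. It is finite because $Z\ge-2ST$.

Stopping an instance after phase $l$ keeps it in the family and does not change the law of $z_i(l)$. Hence $\mathbb Ez_i(l)\le R$ and $\mathbb Ez_i(l)_+\le R_+$. By (10), the negative part of $Z$ is at most $\sum_{i\text{ quiet}}\sum_l\omega_{i,l}z_i(l)_+$. Thus $R_+\le R+R_+/2$, that is, $R_+\le2R$.

**Step 3: quiet arms get few pulls.** The *base* instance is active for all $K$ phases, and each quiet arm has variance $\alpha_j$ in phase $j$. On it, (10) gives $\mathbb E\Gamma\le2SR$.

Fix a quiet arm $i$ and a phase $j$, and let $\bar n$ be the sum of $p_{i,t}$ over that phase. Since $(\alpha_j-V_tp)^2/p\ge V_t^2p-2V_t\alpha_j$ and $V_t\ge S$,
$$\bar n\le2n\alpha_j/S+\Gamma/S^2.$$
As $n\alpha_j\ge T^{0.64}\ge8R$, it follows that
$$\mathbb E\bar n\le3n\alpha_j/S,\qquad \mathbb P(\bar n>3n\alpha_j/S)\le1/4.$$

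**Step 4: each quiet arm needs a margin.** Put
$$\varepsilon=\frac h{20}\sqrt{\frac{S\log T}{n}}\le\alpha_j,\qquad x_j=\frac{\varepsilon nS}{8\alpha_j}\ge T^{0.79}.$$
Consider the alternative instance that raises the variance of arm $i$ in phase $j$ to $\alpha_j+\varepsilon\le\alpha_{j-1}$ and stops after that phase. It belongs to the family. Denote its quantities by primes.

Let $\mathcal A=\{\bar n\le3n\alpha_j/S,\ z_i(j)\ge-x_j\}$, where $z_i$ is computed with the base variances. On a history in $\mathcal A$, Cauchy–Schwarz gives
$$z_i'(j)\ge z_i(j)+\varepsilon(n^2/\bar n-n)\ge x_j.$$
By Step 2, $\mathbb P'(\mathcal A)\le2R/x_j\le T^{-0.2}$.

Each pull of arm $i$ in phase $j$ contributes at most $2\varepsilon^2/(h^2\alpha_j)$ to the relative entropy. So the histories up to the end of that phase satisfy
$$\mathrm{KL}(\mathbb P\|\mathbb P')\le6n\varepsilon^2/(Sh^2)=0.015\log T.$$
By data processing, $\mathbb P(\mathcal A)\log(1/\mathbb P'(\mathcal A))\le\mathrm{KL}(\mathbb P\|\mathbb P')+\log2$. Hence $\mathbb P(\mathcal A)\le1/4$.

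Together with Step 3, this gives $\mathbb P(z_i(j)<-x_j)\ge1/2$. Therefore, on the base instance,
$$\mathbb Ez_i(j)\le2R-x_j/2\le-x_j/4.$$

**Step 5: the loud arms pay for all margins.** On the base instance $\omega_{i,j}\ge\alpha_j/2$. Taking expectations in (10),
$$SR\ge\sum_{i\text{ loud}}\mathbb Ez_i(K)\ge\frac G2\sum_{j=1}^K\frac{\alpha_jx_j}{8}=\frac{GK\varepsilon nS}{128}.$$
Since $K\varepsilon n\ge ch\sqrt{ST}\log T$, the theorem follows. ∎

### C.2 PROOF OF THEOREM 4

Let $R\in(0,S/T]$ bound the excess risk on the class in question. Every mean squared error is then at most $3S/T$. We may clip all estimates to $[-1,1]$. Let $n_i$ be the number of pulls of arm $i$.

**Some quiet arm is rarely pulled.** Let loud arm $i$ be $\pm1$-valued with mean $\theta_i\in[-\frac12,\frac12]$, and let the quiet arms be zero. Draw $\theta$ from the density $\nu=\prod_i2\cos^2(\pi\theta_i)$. Define
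$$e(\theta)=R+\frac1T\sum_j(1-\theta_j^2),\qquad n_i^*=\frac{1-\theta_i^2}{e(\theta)}.$$

We use the weighted van Trees argument of Gill and Levit [1995]. Let $f_\theta$ be the likelihood of the history, and let $\psi=\partial_{\theta_i}\log(\nu\,n_i^*f_\theta)$. Integration by parts gives $\mathbb E[(\hat\mu_i-\theta_i)n_i^*\psi]=\mathbb En_i^*$. The risk at $\theta$ is at most $e(\theta)$, so
$$2\,\mathbb En_i^*\le\mathbb E\big[n_i^*(\hat\mu_i-\theta_i)^2/e\big]+\mathbb E\big[n_i^*e\,\psi^2\big]\le\mathbb En_i^*+\mathbb E\big[(1-\theta_i^2)\psi^2\big].$$

Given $\theta$, the score $\partial_{\theta_i}\log f_\theta$ has mean zero and variance $\mathbb E_\theta n_i/(1-\theta_i^2)$. Also $|\partial_{\theta_i}\log n_i^*|\le3$, and $\nu$ has Fisher information $4\pi^2$ in each coordinate. Hence $\mathbb En_i\ge\mathbb En_i^*-C$.

Since $\sum_in_i^*\ge T-2RT^2/S$, there are a parameter $\theta$ and a quiet arm $i$ with
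$$\mathbb E_\theta n_i\le n_0:=\frac{4RT^2}{SG}+C,\tag{11}$$
where $C\ge1$. Call this instance the *null*.

**Part (a).** Let $q=1/(2n_0)$. Consider two alternatives in which arm $i$ returns $+q^{-1/k}$, respectively $-q^{-1/k}$, with probability $q$, and zero otherwise. Their means are $\pm q^{1-1/k}$.

Under the natural coupling, both produce the same history as the null with probability at least $1-qn_0=1/2$. Their two mean squared errors therefore sum to at least $q^{2-2/k}$, so $q^{2-2/k}\le6S/T$. Thus
$$n_0\ge\tfrac1{12}(T/S)^{k/(2k-2)}.$$
As $T/S$ is large, (11) gives $R\ge c\Delta_k$.

**Part (b).** Fix a small constant $c_1$. If $B\ge c_1\sqrt{T/S}$, the claim follows from (a) with $k=\infty$.

Otherwise take $8B$ disjoint windows of $L=\lfloor T/(8B)\rfloor\ge T/(16B)$ consecutive rounds. Under the null, a uniformly random window is split between batches with probability at most $1/8$. By Markov's inequality, it contains more than $n_0/B$ pulls of arm $i$ with probability at most $1/8$. So some fixed window $I$ has neither property with probability at least $3/4$. This event is decided before any reward in $I$ is seen.

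Consider two alternatives in which arm $i$ is $\pm1$-valued during $I$ with mean $+\varphi$, respectively $-\varphi$, where $\varphi^2=\frac1{16}\min\{1,B/n_0\}$. On the event above, the conditional relative entropy between the two histories is at most $3\varphi^2n_0/B\le3/16$. By Pinsker's inequality, their total variation distance is at most $\frac14+\frac34\cdot\frac13=\frac12$.

The two targets are $\pm\varphi L/T$. The two mean squared errors therefore sum to at least $(\varphi L/T)^2$, which gives
$$\min\{B^{-2},(Bn_0)^{-1}\}\le CS/T.$$
For small $c_1$, the first term exceeds the right side, so $n_0\ge T/(CSB)$. As $T/S$ is large, (11) gives $R\ge cG/(BT)$. ∎
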